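\documentclass[10pt,leqno]{amsart}
\usepackage{amsfonts,amssymb,mathtools}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\Sol}{\mathcal{S}_\gamma}
\newcommand{\Measure}{\mathfrak{M}}
\newcommand{\Prob}{\mathfrak{P}}
\newcommand{\cost}{c_{\textup{d}}}
\newcommand{\marg}{\mu_2^{\textup{d}}}
\newcommand{\cbound}{\underline{c}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\weak}{\rightharpoonup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title[Regularized Bilevel Kantorovich Problem]{The Quadratically Regularized
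Bilevel Kantorovich Problem: \\ Existence without Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
    This note deals with a bilevel optimization problem whose lower level is the
    quadratically regularized Kantorovich problem. Hillbrecht and Meyer proved that it has a
    globally optimal solution. Their proof passes through the existence of dual variables,
    a priori bounds for these, and a H\"older estimate for the lower-level solution operator.
    We prove the same theorem, under the same assumptions, with one explicit comparison plan
    in place of these three steps. A refinement of the construction, which the existence
    proof does not need, also gives a short primal proof of the H\"older estimate.
\end{abstract}

\maketitle


\section{Introduction}

The subject of this note is the following bilevel problem, introduced by Hillbrecht and Meyer
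in \cite{HM22}:
\begin{equation}\tag{BK$_\gamma^\delta$}\label{eq:BK}
    \left\{\quad
    \begin{aligned}
        \inf_{\pi,\mu_1,c} \quad & \JJ_\gamma(\pi,\mu_1,c) \coloneqq
        \JJ(\pi,\mu_1) + \tfrac{1}{p\gamma}\,\|c-\cost\|_{W^{1,p}(\Omega)}^p \\
        \text{s.t.} \quad & c\in W^{1,p}(\Omega), \quad \mu_1\in\Prob(\Omega_1), \\
        & \pi = \EE_\delta^*\,\Sol\big(\EE_\delta\, c,\TT_1^\delta(\mu_1),\TT_2^\delta(\marg)\big).
    \end{aligned}
    \right.
\end{equation}
The upper level selects a cost function $c$ and a probability measure $\mu_1$. The operators
$\TT_i^\delta$ turn $\mu_1$ and the fixed measure $\marg$ into smooth positive densities, and
$\Sol$ returns the plan between these densities that minimizes the transportation cost plus
$\gamma/2$ times the squared $L^2$-norm. The operators $\EE_\delta$ and $\EE_\delta^*$ are
extension by zero and restriction. All of these are defined precisely below.

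The main theorem of \cite{HM22}, Theorem~4.7 there, asserts that \eqref{eq:BK} has a globally
optimal solution. The difficulty is to show that the limit of a minimizing sequence satisfies
the last constraint, since $\Sol$ is not weakly continuous, see \cite[Example~4.2]{HM22}.
In \cite{HM22}, this is done by duality. One takes dual variables in $L^2$ from
\cite[Theorem~2.11]{LMM21}, bounds them first in $L^1$ and then in $L^2$
\cite[Lemmas~4.3--4.5]{HM22}, and deduces that $\Sol$ is H\"older continuous
\cite[Proposition~4.6]{HM22}. The variant of the theorem in \cite[Proposition~2.7]{HMM24} rests
on the same proof, and we know of no other.
Stability of regularized transport problems has also been studied in \cite{EN22,BEZ22}, by
comparison with plans obtained through gluing, and in \cite{GN26}, by means of a dual error
bound. These works regularize with respect to the product of the marginals instead of the
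Lebesgue measure, which leads to a different solution operator, cf.\ \cite[Remark~2.1]{Nut24}.

Our proof starts from the observation that, along a weakly-$\ast$ convergent minimizing
sequence, the second marginal $a_2$ is fixed and the smoothed first marginals $a_1^n$ converge
\emph{uniformly} to a function $a_1$ that is bounded away from zero. Hence
$a_1^n\geq\theta_n a_1$ with numbers $\theta_n\to1$. If $u$ is a plan between $a_1$ and $a_2$,
and $m$ denotes the common mass, then
\begin{equation*}
    \theta_n\,u + \tfrac1m\,(a_1^n-\theta_n a_1)\otimes a_2
\end{equation*}
is a plan between $a_1^n$ and $a_2$, and it converges to $u$ in $L^2$. Comparison with this plan
is all that is needed to pass to the limit in the lower-level problem. Neither dual variables
nor a modulus of continuity enter. The results used without proof are textbook ones: the
projection theorem in Hilbert space, basic properties of weak and weak-$\ast$ convergence, and
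the compact Sobolev embedding.

Both ingredients of this argument have predecessors. To scale a plan down and restore its
marginals by a product term is the idea of the rounding algorithm of Altschuler, Weed, and
Rigollet \cite[Algorithm~2]{AWR17}. A related correction of couplings under uniform
perturbations of the marginals is due to Bindini and Rajala \cite{BR21}. The step from
approximating feasible points to convergence of minimizers is the classical argument of Mosco
\cite{Mos69}, and approximating plans in the weak-$\ast$ topology are used for the limit
$\gamma\searrow0$ in \cite[Lemma~3.2]{HMM24}. What we add is the use of these ideas in place of
the duality theory in \cite{HM22}, and the one-sided $L^2$-estimate of
Lemma~\ref{lem:onesided}.

We fix the setting in the remainder of this section and define the lower-level problem in
Section~\ref{sec:prelim}. Section~\ref{sec:exist} contains the complete proof of the existence
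theorem. Section~\ref{sec:hoelder} is an independent supplement, which shows that the H\"older
estimate of \cite{HM22} can be obtained without duality as well.

\subsection{Notation and Standing Assumptions}

Our assumptions are those of \cite{HM22}. The parameters $\gamma>0$ and $\delta>0$ are
arbitrary but fixed.

\subsubsection*{Domains}
The sets $\Omega_i\subset\R^{d_i}$, $i=1,2$, are compact and connected and have interior points.
The product $\Omega\coloneqq\Omega_1\times\Omega_2$ is the closure of its interior, and its
boundary is Lipschitz. The lower-level problem is posed on the enlarged sets
\begin{equation*}
    X_i\coloneqq\Omega_i+\overline{B(0,\delta)}, \qquad X\coloneqq X_1\times X_2,
\end{equation*}
which carry the Lebesgue measure. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the
norm and the scalar product of $L^2(X)$ or $L^2(X_i)$. Extension by zero is denoted by
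$\EE_\delta\colon C(\Omega)\to L^2(X)$, and $\EE_\delta^*\colon L^2(X)\to\Measure(\Omega)$ is its
adjoint.

\subsubsection*{Marginals}
For a compact set $K$, let $\Measure(K)=C(K)^*$ be the space of regular Borel measures and
$\Prob(K)$ the subset of probability measures. The marginal $\marg\in\Prob(\Omega_2)$ is given.
With mollifiers $0\leq\varphi_i\in C_c^\infty(\R^{d_i})$ that have integral one and are supported
in $\overline{B(0,\delta)}$, we set
\begin{equation}\label{eq:T}
    \TT_i^\delta(\mu)(x)\coloneqq\int_{\Omega_i}\varphi_i(x-y)\dd\mu(y)+\frac{\delta}{|X_i|},
    \qquad x\in X_i,\quad \mu\in\Prob(\Omega_i).
\end{equation}
This function is at least $\delta/|X_i|$, and its integral over $X_i$ is $1+\delta$ by Fubini's
theorem.

\subsubsection*{Cost Function}
We are given $\cost\in W^{1,p}(\Omega)$ with $d_1+d_2<p<\infty$. The space $W^{1,p}(\Omega)$ is
reflexive and embeds compactly into $C(\Omega)$, see \cite[Theorem~6.3]{AF03} for the latter.

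\subsubsection*{Bilevel Objective}
The only requirement on $\JJ\colon\Measure(\Omega)\times\Measure(\Omega_1)\to\R$ is lower
semicontinuity along weakly-$\ast$ convergent sequences.


\section{Preliminaries}\label{sec:prelim}

The marginals of $u\in L^2(X)$ are
\begin{equation*}
    P_1u\coloneqq\int_{X_2}u(\cdot,x_2)\dd x_2, \qquad
    P_2u\coloneqq\int_{X_1}u(x_1,\cdot)\dd x_1 .
\end{equation*}
By the Cauchy--Schwarz inequality, the linear maps $P_i\colon L^2(X)\to L^2(X_i)$ are bounded.
We write $(a_1\otimes a_2)(x_1,x_2)\coloneqq a_1(x_1)\,a_2(x_2)$, so that
$\|a_1\otimes a_2\|=\|a_1\|\,\|a_2\|$. For $m>0$, let $\MM^m$ be the set of pairs $(a_1,a_2)$ of
non-negative functions $a_i\in L^2(X_i)$ with integral $m$. The plans associated with such a
pair form the set
\begin{equation*}
    \Pi(a_1,a_2)\coloneqq\{u\in L^2(X)\colon u\geq0,\ P_1u=a_1,\ P_2u=a_2\}.
\end{equation*}
Pointwise relations are always understood almost everywhere. Given $c\in L^2(X)$, the regularized
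Kantorovich problem is
\begin{equation}\tag{KP$_\gamma$}\label{eq:KP}
    \min\big\{\langle c,u\rangle+\tfrac\gamma2\,\|u\|^2\colon u\in\Pi(a_1,a_2)\big\}.
\end{equation}
The next statement is well known, cf.\ \cite[Lemma~2.1]{LMM21} and
\cite[Theorem~2.2(ii)]{Nut24}.

\begin{lemma}\label{lem:proj}
    For $c\in L^2(X)$ and $(a_1,a_2)\in\MM^m$, problem \eqref{eq:KP} has exactly one solution,
    denoted by $\Sol(c,a_1,a_2)$. It is the unique minimizer of $u\mapsto\|c+\gamma u\|$ on
    $\Pi(a_1,a_2)$, i.e., the projection of $-c/\gamma$ onto this set.
\end{lemma}

\begin{proof}
    The objective equals $\frac1{2\gamma}(\|c+\gamma u\|^2-\|c\|^2)$. The set $\Pi(a_1,a_2)$ is
    closed and convex and contains $\frac1m\,a_1\otimes a_2$, so the projection theorem applies.
\end{proof}


\section{Existence of Optimal Solutions of the Regularized Bilevel Problem}\label{sec:exist}

\subsection{Stability of the Regularized Solution Operator}

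We only need to perturb the cost and the first marginal, the latter in the uniform norm.

\begin{lemma}\label{lem:stab}
    Let $(a_1^n,a_2),(a_1,a_2)\in\MM^m$, where $a_1\geq\eta$ for a constant $\eta>0$. If
    $\|a_1^n-a_1\|_{L^\infty(X_1)}\to0$ and $c_n\to c$ in $L^2(X)$, then
    \begin{equation*}
        u_n\coloneqq\Sol(c_n,a_1^n,a_2)\weak u\coloneqq\Sol(c,a_1,a_2)\quad\text{in }L^2(X).
    \end{equation*}
\end{lemma}

\begin{proof}
    Set $\theta_n\coloneqq\essinf\,(a_1^n/a_1)\geq0$. Since $a_1\geq\eta$, the quotient tends to
    $1$ in $L^\infty(X_1)$, and so $\theta_n\to1$. The remainder
    $r_n\coloneqq a_1^n-\theta_na_1$ is non-negative, has integral $(1-\theta_n)m$, and tends to
    zero in $L^2(X_1)$. Therefore
    \begin{equation*}
        v_n\coloneqq\theta_n\,u+\tfrac1m\,r_n\otimes a_2
    \end{equation*}
    is non-negative, converges to $u$ in $L^2(X)$, and has the marginals
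    \begin{equation*}
        P_1v_n=\theta_na_1+r_n=a_1^n, \qquad P_2v_n=\theta_na_2+(1-\theta_n)a_2=a_2 .
    \end{equation*}
    Thus $v_n\in\Pi(a_1^n,a_2)$, and the optimality of $u_n$ gives
    \begin{equation}\label{eq:compare}
        \|c_n+\gamma u_n\|\leq\|c_n+\gamma v_n\|\to\|c+\gamma u\| .
    \end{equation}
    In particular, $\{u_n\}$ is bounded. Let $w$ be the weak limit of a subsequence. Then
    $w\in\Pi(a_1,a_2)$, because weak limits preserve non-negativity and the $P_i$ are weakly
    continuous. By \eqref{eq:compare} and the weak lower semicontinuity of the norm,
    $\|c+\gamma w\|\leq\|c+\gamma u\|$. Hence $w=u$ by Lemma~\ref{lem:proj}, and so the whole
    sequence converges weakly to $u$.
\end{proof}

\subsection{Existence of Optimal Solutions}

The theorem now follows, as in \cite{HM22}, from the direct method.

\begin{theorem}[{\cite[Theorem~4.7]{HM22}}]\label{thm:main}
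    For all $\gamma>0$ and $\delta>0$, problem \eqref{eq:BK} has a globally optimal solution.
\end{theorem}

\begin{proof}
    For every $\mu_1\in\Prob(\Omega_1)$, the pair $(\TT_1^\delta(\mu_1),\TT_2^\delta(\marg))$
    lies in $\MM^{1+\delta}$. So the feasible set is non-empty by Lemma~\ref{lem:proj}, and every
    feasible $\pi$ satisfies $\|\pi\|_{\Measure(\Omega)}\leq1+\delta$. Let
    $j\in[-\infty,\infty)$ be the infimum in \eqref{eq:BK} and $\{(\pi_n,\mu_1^n,c_n)\}$ a
    minimizing sequence. After passing to a subsequence,
    \begin{equation*}
        (\pi_n,\mu_1^n)\weak^*(\bar\pi,\bar\mu_1)\in\Measure(\Omega)\times\Prob(\Omega_1).
    \end{equation*}
    Since $\liminf_n\JJ(\pi_n,\mu_1^n)\geq\JJ(\bar\pi,\bar\mu_1)>-\infty$, the penalty term in
    $\JJ_\gamma$ stays bounded. Along a further subsequence, $c_n$ therefore converges to some
    $\bar c$, weakly in $W^{1,p}(\Omega)$ and strongly in $C(\Omega)$. The lower semicontinuity
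    of $\JJ$ and of the norm yields $\JJ_\gamma(\bar\pi,\bar\mu_1,\bar c)\leq j$.

    It remains to check the last constraint in \eqref{eq:BK}. Put
    $a_1^n\coloneqq\TT_1^\delta(\mu_1^n)$, $a_1\coloneqq\TT_1^\delta(\bar\mu_1)$, and
    $a_2\coloneqq\TT_2^\delta(\marg)$. By \eqref{eq:T}, weak-$\ast$ convergence implies
    $a_1^n(x)\to a_1(x)$ for every $x\in X_1$. A Lipschitz constant of $\varphi_1$ is one for all
    these functions, so the convergence is uniform on the compact set $X_1$. Moreover,
    $a_1\geq\delta/|X_1|$ and $\EE_\delta c_n\to\EE_\delta\bar c$ in $L^2(X)$. Hence
    Lemma~\ref{lem:stab} gives, for every $\phi\in C(\Omega)$,
    \begin{equation*}
        \int_\Omega\phi\dd\bar\pi
        =\lim_{n\to\infty}\big\langle\EE_\delta\phi,\Sol(\EE_\delta c_n,a_1^n,a_2)\big\rangle
        =\big\langle\EE_\delta\phi,\Sol(\EE_\delta\bar c,a_1,a_2)\big\rangle .
    \end{equation*}
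    This means $\bar\pi=\EE_\delta^*\,\Sol(\EE_\delta\bar c,a_1,a_2)$. Thus
    $(\bar\pi,\bar\mu_1,\bar c)$ is feasible and therefore optimal.
\end{proof}


\section{H\"older Continuity of the Regularized Solution Operator}\label{sec:hoelder}

The estimate of \cite[Proposition~4.6]{HM22} played no role above. As it is of interest in its
own right, we show that it too follows from a comparison plan. In this section, $X_1$ and $X_2$
may be any compact sets of positive measure. For $\eta,m>0$, we set
\begin{equation*}
    \MM_\eta^m\coloneqq\{(a_1,a_2)\in\MM^m\colon a_1\geq\eta,\ a_2\geq\eta\},
\end{equation*}
and we write $t_+\coloneqq\max\{t,0\}$.

The marginals are now only close in $L^2$, so the scaling factor has to depend on the point, as
in \cite{AWR17}. In addition, we remove a small fraction of the entire plan. This keeps the mass
by which the product term is divided from being too small.

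\begin{lemma}\label{lem:onesided}
    Let $(a_1,a_2),(b_1,b_2)\in\MM_\eta^m$ and $\varepsilon\coloneqq\|a_1-b_1\|+\|a_2-b_2\|$.
    For every $u\in\Pi(a_1,a_2)$, there is a plan $\tilde u\in\Pi(b_1,b_2)$ with
    \begin{equation*}
        \|(\tilde u-u)_+\|\leq\frac{\varepsilon(1+\varepsilon)}{m}
        \prod_{i=1}^2\Big(1+\|a_i\|+\frac{\|u\|}{\eta}\Big).
    \end{equation*}
\end{lemma}

\begin{proof}
    We may assume $\varepsilon>0$. The functions $w_i\coloneqq(a_i-b_i)_+/a_i$ on $X_i$ satisfy
    $0\leq w_i\leq1$, $\|w_i\|\leq\varepsilon/\eta$, and $(1-w_i)a_i=\min\{a_i,b_i\}$. Define
    \begin{equation*}
        \hat u\coloneqq\frac{(1-w_1)\otimes(1-w_2)}{1+\varepsilon}\,u,
        \qquad r_i\coloneqq b_i-P_i\hat u .
    \end{equation*}
    Since $P_i\hat u\leq(1-w_i)a_i\leq b_i$, both $r_i$ are non-negative, and they have the same
    integral
    \begin{equation}\label{eq:mass}
        s\coloneqq m-\int_X\hat u\dd x\geq\frac{m\,\varepsilon}{1+\varepsilon}.
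    \end{equation}
    Hence $\tilde u\coloneqq\hat u+\frac1s\,r_1\otimes r_2$ belongs to $\Pi(b_1,b_2)$, and
    $\hat u\leq u$ implies
    \begin{equation}\label{eq:plus}
        \|(\tilde u-u)_+\|\leq\tfrac1s\,\|r_1\|\,\|r_2\| .
    \end{equation}
    Integrating the inequality $\hat u\geq(1-w_1(x_1)-w_2(x_2)-\varepsilon)\,u$ over $X_2$, we
    find
    \begin{equation*}
        0\leq r_1\leq(b_1-a_1)_++\varepsilon\,a_1+\int_{X_2}w_2(x_2)\,u(\cdot,x_2)\dd x_2 .
    \end{equation*}
    By the Cauchy--Schwarz inequality, the last term has norm at most $\|w_2\|\,\|u\|$. Thus
    $\|r_i\|\leq\varepsilon\,(1+\|a_i\|+\|u\|/\eta)$ for $i=1$ and, by symmetry, for $i=2$.
    Together with \eqref{eq:mass} and \eqref{eq:plus}, this is the claim.
\end{proof}

A bound on the positive part suffices, because the gradient of the lower-level objective becomes
non-negative once a constant is added.

\begin{proposition}[{\cite[Proposition~4.6]{HM22}}]\label{prop:hoelder}
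    Let $\gamma,\eta,m,M>0$ and $\cbound\in\R$. There is a constant $L$, depending only on these
    five numbers, such that
    \begin{equation*}
        \|\Sol(c,a_1,a_2)-\Sol(c',b_1,b_2)\|
        \leq L\,\big(\|c-c'\|+\|a_1-b_1\|+\|a_2-b_2\|\big)^{1/2}
    \end{equation*}
    whenever $(a_1,a_2),(b_1,b_2)\in\MM_\eta^m$, $c,c'\geq\cbound$, and all six functions have
    $L^2$-norm at most $M$.
\end{proposition}

\begin{proof}
    We denote by $C$ a generic constant with the same dependencies as $L$, and we let
    $\varepsilon\leq4M$ be as in Lemma~\ref{lem:onesided}. Put $u\coloneqq\Sol(c,a_1,a_2)$,
    $v\coloneqq\Sol(c',b_1,b_2)$, and
    \begin{equation*}
        g\coloneqq c-\cbound+\gamma u\geq0, \qquad h\coloneqq c'-\cbound+\gamma v\geq0 .
    \end{equation*}
    Comparison with $\frac1m\,a_1\otimes a_2$ in Lemma~\ref{lem:proj} shows
    $\|c+\gamma u\|\leq M+\gamma M^2/m$, and the same bound holds for $c'+\gamma v$. As
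    $|X_i|\leq m/\eta$, the norms of $u$, $v$, $g$, and $h$ are at most $C$.

    Lemma~\ref{lem:onesided}, with the two pairs interchanged, provides
    $\tilde v\in\Pi(a_1,a_2)$ with $\|(\tilde v-v)_+\|\leq C\varepsilon$. The variational
    inequality for the projection $u$ gives $\langle c+\gamma u,\tilde v-u\rangle\geq0$. Since
    $\tilde v-u$ has integral zero, this is the same as $\langle g,\tilde v-u\rangle\geq0$.
    Using $g\geq0$, we obtain
    \begin{equation*}
        \langle g,u-v\rangle\leq\langle g,\tilde v-v\rangle
        \leq\|g\|\,\|(\tilde v-v)_+\|\leq C\varepsilon .
    \end{equation*}
    By symmetry, $\langle h,v-u\rangle\leq C\varepsilon$. We add the two inequalities and insert
    $g-h=c-c'+\gamma(u-v)$ to arrive at
    \begin{equation*}
        \gamma\,\|u-v\|^2\leq C\varepsilon+\|c-c'\|\,\|u-v\|
        \leq C\,\big(\varepsilon+\|c-c'\|\big). \qedhere
    \end{equation*}
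\end{proof}


\end{document}
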